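# How Far the Fire Can Be Contained: The Exponent of Worst-Case Planning in Policy-Counted DecPOMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy counting solves decentralised partially observable Markov decision processes (DecPOMDPs) with $N$ indistinguishable agents in time polynomial in $N$, but the exponent is doubly exponential in the horizon $\tau$. We determine how far this exponent can be lowered for worst-case and probability-one objectives. Fix $a\ge2$ actions and $o\ge2$ observations, and let $\beta=(ao)^{(a+o-2)\tau^2}$. For every fixed horizon, a model-independent set of $O(N^{\beta})$ counted policies per partition suffices for worst-case optimality. For every $\varepsilon>0$ and every large enough horizon, $\beta$ cannot be replaced by $\beta^{1-\varepsilon}$, even with one partition. This holds unconditionally for the size of such a set, and under the Exponential Time Hypothesis for the running time of any algorithm on explicitly given models. With binary actions and observations, the exponent thus drops from about $2^{2^\tau-1}$ to $16^{\tau^2}$, and the base $16$ is optimal. The upper bound does not cover expected utility in general.

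## 1 Introduction

A large team that acts under uncertainty often has to give guarantees: a swarm of medical devices, say, should never release a harmful dose. DecPOMDPs model such teams, with each agent acting on its own observations. Planning in them is NEXP-complete [2], and it stays so in the qualitative setting, where a goal has to be reached in every possible run [4].

One line of work regains tractability through symmetry. Braun et al. [5] partition the agents into indistinguishable groups and store actions and observations as histograms. Karabulut and Braun count policies instead, first in stochastic games [11] and then in DecPOMDPs [12]. With $a$ actions, $o$ observations, and horizon $\tau$, an agent has
$$p=a^{(o^\tau-1)/(o-1)}$$
policies, so a partition of $N$ agents has $\Theta(N^{p-1})$ counted policies. This is polynomial in $N$, and [12] leaves the size of the exponent to future work. Wang and Lawry [18] compare counting symmetry with other notions of symmetry. Guarantees for large populations have also been studied for a single controller that sends the same action to everyone [3], where no policies need to be allocated.

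Our tools come from other areas. Finite sets with the same convex hull become interchangeable inside long sums, as is known from the theory of sumsets [9, 13, 14]. The number of Boolean threshold functions is known from Zuev's work [19], which rests on Odlyzko's analysis of random spans [16]; see also [1]. We adapt both ideas, and we take our hard problem from Marx [6, 15].

This paper determines the exponent for teams that must guarantee their reward. It is governed by the number of threshold functions on the traces of a single agent, which is at most
$$\beta=\beta_\tau=(ao)^{(a+o-2)\tau^2}.$$
For fixed $a,o\ge2$, we contribute (i) a reduction of the policy space to $O(N^\beta)$ histograms per partition that preserves worst-case utility, with a corresponding algorithm, (ii) models showing that any model-independent reduction needs an exponent of at least $\beta^{1-\varepsilon}$ for large $\tau$, and (iii) the same lower bound for all algorithms, assuming the Exponential Time Hypothesis (ETH). As in [12], the horizon and the number of partitions are fixed when we speak of running times. The lower bounds use one partition, a state space that grows polynomially with $N$, and correlated observations, all of which the model of [12] permits.

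We first recall the model and define guarantees. Section 3 shrinks the policy space, and Section 4 shows that little more can be removed. After the conclusion, the appendix gives all proofs.

## 2 Preliminaries

This section fixes the model, the objective, and the hardness assumption. Throughout, $a,o\ge2$ are constants.

### 2.1 Policy-Counted DecPOMDPs

**Definition 1 ([12]).** A *policy-counted DecPOMDP* $M$ consists of

- $N$ agents in $K$ partitions, here each with actions $\{0,\dots,a-1\}$ and observations $\{0,\dots,o-1\}$,
- a finite state set with a prior,
- a transition function $T$ and a reward function $R$, which depend on a joint action only through its histogram in each partition,
- a sensor function $\Omega$, which gives the probability of a joint observation in a state and depends on that observation only through its histogram in each partition, and
- a horizon $\tau$.

The functions are given as explicit tables of rationals, and $|M|\ge N$ is their length in bits. Agents act at steps $0,\dots,\tau-1$ and receive an observation before each action but the first. A *policy* $\pi$ maps observation histories to actions. A *counted policy* $h$ of a partition records the number $h_\pi$ of its agents that follow $\pi$. A joint counted policy has one such histogram per partition.

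### 2.2 Guarantees

**Definition 2.** The *guaranteed utility* of a joint counted policy is the least total reward of a run with positive probability. If all rewards lie in $\{0,-1\}$, a policy with guaranteed utility $0$ is *safe*. The problem $\mathrm{Safe}_\tau$ asks whether a model with such rewards, horizon $\tau$, and one partition has a safe policy.

A policy is safe exactly if its expected utility is $0$. Hence $\mathrm{Safe}_\tau$ is a special case both of maximising guaranteed utility and of the problem solved in [12].

### 2.3 The Hardness Assumption

ETH [10] states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\delta n})$. For a fixed graph $H$, the problem $\mathrm{ColSub}(H)$ takes a graph on $\nu$ vertices, each coloured with a vertex of $H$. It asks for one vertex of each colour such that adjacent colours receive adjacent vertices.

**Fact 1 ([15]; see [6, Thm. 1.1]).** *Assuming ETH, there are $c_0>0$ and graphs $H_k$ with $k$ vertices and maximum degree $3$ such that, for all large $k$, $\mathrm{ColSub}(H_k)$ cannot be solved in time $O(\nu^{c_0k/\log k})$.*

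## 3 A Case for Fewer Histograms

The environment sees one histogram at a time and cannot link an agent's actions across steps. We first express this as a statement about sumsets, and then use it to discard most counted policies.

### 3.1 Traces & Transcripts

**Definition 3.** A *trace* is a sequence $(\alpha_0,\omega_1,\alpha_1,\dots,\omega_{\tau-1},\alpha_{\tau-1})$ of actions and observations. We view it as a $0/1$ vector by writing each symbol as a unit vector. Let $X$ be the set of all traces and $X(\pi)$ the set of traces that agree with $\pi$. If the agents of a partition follow $\pi_1,\dots,\pi_n$ with histogram $h$, its set of *transcripts* is
$$Y(h)=\{z_1+\dots+z_n : z_i\in X(\pi_i)\}.$$

A transcript lists the action and observation histograms of all steps.

**Lemma 1.** *For a tuple $\boldsymbol y$ of transcripts, one per partition, let $R_{\min}(\boldsymbol y)$ be the least total reward of a state sequence whose prior, transition, and sensor entries along $\boldsymbol y$ are all positive, or $\infty$ if there is none. The guaranteed utility of $(h_1,\dots,h_K)$ is the minimum of $R_{\min}$ over $Y(h_1)\times\dots\times Y(h_K)$.*

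The proof is in App. A.1. By the lemma, counted policies with the same transcripts are interchangeable in every model.

It is not enough to know the convex hull of $Y(h)$. Take $a=o=\tau=2$ and twelve agents that start with action $0$. Six then copy their observation, and six negate it. Summarise a transcript by how many agents observe $1$ and how many play $1$. The sum of these two numbers is always even. Thus $(6,7)$ lies in the hull but never occurs, and a model may place its only penalty there.

### 3.2 Tractability Results

Such holes turn out to affect only the constant factor.

**Theorem 1.** *There is a constant $L=L(a,o,\tau)$ with the following property. For every counted policy $h$ there is a counted policy $h'$ for the same number of agents such that $Y(h')=Y(h)$ and at most $\beta$ entries of $h'$ exceed $L$.*

The proof, in App. A.2, finds a linear dependency among any $\beta+1$ policies that preserves the convex hull. Moving agents along it also preserves the holes, as long as enough agents stay behind. Only $O(N^\beta)$ histograms have the form given in the theorem, and it suffices to evaluate these.

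**Theorem 2.** *For fixed $K$, $a$, $o$, and $\tau$, a joint counted policy of maximum guaranteed utility can be computed in time $O\big(N^{K(\beta+(a+o)\tau)}\,|M|^{c}\big)$, where $c$ is an absolute constant.*

App. A.3 gives the algorithm. For $a=o=2$, we have $\beta<p$ from $\tau=9$ on. At $\tau=10$, the two values are $2^{400}$ and $2^{1023}$.

## 4 What Keeps Burning

We now force a single partition to split into almost $\beta$ classes, each of which stores a number. The environment reads the number of one class by waiting for a transcript that maximises a suitable linear form. In such a transcript, exactly the agents of that class have been asked to speak. From here on, a *team* is a counted policy for one partition.

### 4.1 Tests

We describe models by the transcripts they forbid. A linear form on traces extends additively to transcripts. It may include a constant term, since the coordinates of $\alpha_0$ sum to one on every trace.

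**Definition 4.** A *test* consists of two integer linear forms $f,f'$ and a set $F\subseteq\mathbb Z^2$. A team $h$ *passes* if no $y\in Y(h)$ has $(f(y),f'(y))\in F$.

**Lemma 2.** *For every nonempty finite list of tests and every $N$, there is a model with one partition and rewards in $\{0,-1\}$ whose safe policies are the teams that pass all tests. If $\tau$ and the forms are fixed and the sets $F$ are tabulated on the attainable range, the model can be written down in time $O(N^C)$, where $C$ depends only on $a$ and $o$.*

The model, given in App. A.4, draws a test and accumulates its two forms in the state. Two kinds of tests recur.

- A *cap* forbids $f(y)>\gamma$. Call $\max_{z\in X(\pi)}f(z)$ the *score* of $\pi$. A team passes exactly if the scores of its agents sum to at most $\gamma$.
- A *broadcast test* lets $f$ count the deviations from a fixed observation sequence. Then $f(y)=0$ means that every agent has received this sequence, and the test prescribes the value of $f'$ in that event.

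### 4.2 Addresses

A *body* of length $b$ is a sequence of $b$ observation–action pairs, again viewed as a $0/1$ vector.

**Lemma 3.** *For every $\varepsilon>0$ and all large $b$, there are integers $r\le(a+o)b$ and $m=O(b^2)$ with $2^m\ge\beta_b^{1-\varepsilon}$ such that the following holds. Each $q\in\{0,1\}^m$ has an $r$-tuple $Z_q$ of bodies and an integer linear form $w_q$ with*
$$w_q=0\text{ on }Z_q,\qquad \max_{z\in Z_{q'}}w_q(z)\ge2\quad\text{for all }q'\ne q.$$

The proof, in App. A.5, selects tuples with different spans but the same sum. We call $Z_q$ an *address* and write $k=2^m$.

### 4.3 Organised Teams

Agents store bits and addresses in their policy trees. We name the storage places as follows.

- There are $m+5$ *families*, and family $j$ has *slots* $(j,1),\dots,(j,r)$.
- There are *identity registers* $I_1,\dots,I_m$ and a *payload register* $I_0$.
- There is a *description register* $D_{j,c,\xi}$ for each slot $(j,c)$ and each body coordinate $\xi$.

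After step $0$, an episode consists of a *header* of $\ell$ steps, a body of $b$ steps, and a *tag*. Each register and each slot is assigned its own sequence of header observations, starting with $1$. The actions of the tag form three binary *fields*. A field is either *blank*, meaning all zero, or starts with a presence bit $1$ followed by data in fixed-width binary.

There are $O(b^4)$ registers and slots, so header and tag need $O(\log b)$ steps. Every large horizon can therefore be filled with $b=\tau-O(\log\tau)$, padding the header if necessary. Since $b/\tau\to1$, Lemma 3 gives $k\ge\beta_\tau^{1-\varepsilon}$ for any prescribed $\varepsilon>0$ and all large $\tau$.

**Definition 5.** A trace is *legal* if all actions before step $\ell$ are $0$ and the applicable rule below holds.

- *Unassigned header.* All actions are $0$. We call the trace *idle*.
- *Header of a register.* The action at step $\ell$ is $0$ or $1$ and is called the *value* of the register. All body actions are $0$. The register's name and value appear in field 2 for $I_0,\dots,I_m$ and in field 3 for a description register. The other fields are blank.
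- *Header of slot $(j,c)$.* The action at step $\ell$ is $0$, and the body actions are arbitrary. Field 1 contains $j$, $c$, and an arbitrary *flag* bit. The other fields are blank.

A policy is legal if all its traces are.

A legal policy gives every register a single value, because the value is played directly after the header. Its *identity* is $(I_1,\dots,I_m)$.

Fix maps $\phi_j:\{0,1\}^m\to\{0,1\}^m$, one per family. For $j\le m$, let $\phi_j(q)=q_1\cdots q_j0\cdots0$, so that $\phi_m$ is the identity map. The last five maps are arbitrary.

**Definition 6.** A legal policy *holds* the address $(z_1,\dots,z_r)$ in family $j$ if, for every $c$,

1. the registers $D_{j,c,\xi}$ contain the coordinates of $z_c$, and
2. a trace of the policy with header $(j,c)$ has flag $1$ exactly if its body observations are those of $z_c$, and in that case its body is $z_c$.

A team of $N=kn$ agents is *organised* if all its policies are legal, every identity belongs to exactly $n$ agents, and an agent with identity $q$ holds $Z_{\phi_j(q)}$ in every family $j$.

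To hold an address, an agent plays the actions of $z_c$ in slot $(j,c)$ and sets the flag after seeing the body observations. Thus organised teams exist for every choice of payload bits.

**Lemma 4.** *There is a list of tests, whose length and forms do not depend on $n$, that a team of $kn$ agents passes exactly if it is organised. The tests are caps and broadcast tests whose bounds and prescribed values are fixed integer multiples of $n$.*

The proof, in App. A.6, uses the addresses of one family to split every class in half and to dictate the addresses of the next family. Addresses also let the environment poll the payloads.

**Lemma 5.** *Let $j$ be a family, $q^*\in\{0,1\}^m$, and $U\subseteq\mathbb Z$. There is a test, whose forms depend on neither $n$ nor $U$, that an organised team passes exactly if the number of agents with $I_0=1$ and identity in $\phi_j^{-1}(q^*)$ lies in $U$.*

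App. A.7 gives the test.

### 4.4 Intractability Results

Call a set of teams of size $N$ *complete* if it contains a safe policy for every instance of $\mathrm{Safe}_\tau$ with $N$ agents that has one. Theorem 1 provides a complete set of size $O(N^\beta)$.

**Theorem 3.** *For every $\varepsilon>0$ and all large $\tau$, there is $k\ge\beta^{1-\varepsilon}$ such that the following holds for all $n\ge1$ and $N=kn$.*

1. *Every complete set has at least $(n+1)^k$ elements.*
2. *Some model has a safe policy, and each of its safe policies has at least $k$ entries of size at least $n/p$.*

The proof, in App. A.8, prescribes the payload count of every class. Part 2 shows that the number of large entries in Theorem 1 cannot be lowered below $\beta^{1-\varepsilon}$, whatever constant $L$ is chosen. An algorithm that inspects the model does not fare better.

**Theorem 4.** *Assume ETH. For every $\varepsilon>0$ and all large $\tau$, no algorithm solves $\mathrm{Safe}_\tau$ in time $O\big(|M|^{\beta^{1-\varepsilon}}\big)$.*

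The reduction, in App. A.9, uses the last five families to give two adjacent classes a common address. Together with Theorem 2, it determines the exponent.

**Corollary 1.** *Let $\eta(\tau)$ be the infimum of all $x$ such that $\mathrm{Safe}_\tau$ can be solved in time $O(|M|^x)$. Assuming ETH,*
$$\lim_{\tau\to\infty}\frac{\log\eta(\tau)}{\tau^2}=(a+o-2)\log(ao).$$
*The same limit holds for maximising guaranteed utility with one partition.*

## 5 Conclusion

For worst-case and probability-one objectives, the doubly exponential exponent of policy counting can be lowered to $(ao)^{(a+o-2)\tau^2}$. The constant in front of $\tau^2$ is optimal, unconditionally for model-independent policy sets and under ETH for algorithms. In particular, ETH rules out an exponent of $2^{O(\tau)}$, even for deciding whether a single partition can avoid a penalty.

The lower bounds carry over to exact expected-utility planning, for which we do not claim that they are tight. Our algorithm is of theoretical interest, since its constant factor grows very quickly with $\tau$. Natural next steps are to bound $L$ and to study guarantees in models with a constant number of states.

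## References

1. Baldi, P., Vershynin, R.: Polynomial threshold functions, hyperplane arrangements, and random tensors. arXiv:1803.10868
2. Bernstein, D.S., Givan, R., Immerman, N., Zilberstein, S.: The complexity of decentralized control of Markov decision processes. Math. Oper. Res. 27 (2002)
3. Bertrand, N., Dewaskar, M., Genest, B., Gimbert, H., Godbole, A.A.: Controlling a population. Log. Methods Comput. Sci. 15 (2019)
4. Brafman, R.I., Shani, G., Zilberstein, S.: Qualitative planning under partial observability in multi-agent domains. In: AAAI (2013)
5. Braun, T., Gehrke, M., Lau, F., Möller, R.: Lifting in multi-agent systems under uncertainty. In: UAI (2022)
6. Curticapean, R., Döring, S., Neuen, D., Wang, J.: Can you link up with treewidth? arXiv:2410.02606
7. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Oper. Res. Lett. 34 (2006)
8. Erdős, P.: On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51 (1945)
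9. Granville, A., Shakan, G., Walker, A.: Effective results on the size and structure of sumsets. arXiv:2105.09181
10. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. J. Comput. Syst. Sci. 62 (2001)
11. Karabulut, N.N., Braun, T.: Counting agents in partially observable stochastic games. In: ECSQARU (2025)
12. Karabulut, N.N., Braun, T.: The curious case of exploding DecPOMDPs: Containing the fire through policy counting. In: SUM (2026), arXiv:2608.17749
13. Kaveh, K., Khovanskii, A.G.: Newton–Okounkov bodies, semigroups of integral points, graded algebras and intersection theory. Ann. of Math. 176 (2012)
14. Khovanskii, A.G.: Newton polyhedron, Hilbert polynomial, and sums of finite sets. Funct. Anal. Appl. 26 (1992)
15. Marx, D.: Can you beat treewidth? Theory Comput. 6 (2010)
16. Odlyzko, A.M.: On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A 47 (1988)
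17. Sauer, N.: On the density of families of sets. J. Combin. Theory Ser. A 13 (1972)
18. Wang, J., Lawry, J.: On symmetry for characterizing agent heterogeneity in multi-agent systems. arXiv:2610.18538
19. Zuev, Yu.A.: Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. Soviet Math. Dokl. 39 (1989)

## A Full Proofs

### A.1 Proof of Lemma 1

Once the policies are fixed, joint observation sequences correspond bijectively to choices of one trace $z_i\in X(\pi_i)$ per agent. A run is such a choice together with a state sequence. Its probability is the product of its prior, transition, and sensor entries. These entries and the rewards depend only on the states and on the sum of the traces in each partition. The possible tuples of sums are exactly $Y(h_1)\times\dots\times Y(h_K)$. ∎

### A.2 Proof of Theorem 1

*Threshold sets.* A threshold set is a set $\{z\in X:w(z)\ge x\}$ for a real linear form $w$ and a real number $x$. Let $\theta$ be the number of threshold sets. We have $|X|<(ao)^\tau$, and $X$ has affine dimension $d=(a-1)\tau+(o-1)(\tau-1)$, so $d+1\le(a+o-2)\tau$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. Sauer's lemma [17] therefore gives
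$$\theta\le\sum_{i\le d+1}\binom{|X|}{i}\le(|X|+1)^{d+1}\le\beta .$$
If $p\le\theta$, there is nothing to prove. Otherwise, define $\sigma_\pi\in\{0,1\}^\theta$ by setting $\sigma_\pi(B)=1$ exactly if the threshold set $B$ meets $X(\pi)$. For every $w$, with $x_0=\min_X w$,
$$\max_{X(\pi)}w=x_0+\int_{x_0}^{\infty}\sigma_\pi(\{z\in X:w(z)\ge x\})\,dx. \tag{1}$$

*Equal hulls.* For every set $J$ of $\theta+1$ policies, fix a nonzero integer vector $g$ supported on $J$ with $\sum_\pi g_\pi\sigma_\pi=0$. The coordinate $B=X$ shows that $\sum_\pi g_\pi=0$. Write $g=g^+-g^-$ with nonnegative parts of disjoint support, and let $P=Y(g^+)$ and $Q=Y(g^-)$.

The maximum of a linear form over a sumset is the sum of its maxima over the summands. By (1), every linear form thus has the same maximum on $P$ as on $Q$. Hence $P$ and $Q$ have the same convex hull, and its vertex set $V$ lies in $P\cap Q$.

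*Absorption.* This step is the classical argument from the theory of sumsets [13, 14]. Let $\rho P$ denote the $\rho$-fold sumset of $P$. Every $x\in P$ is a rational convex combination of $V$. So there is an integer $s\ge1$ such that, for every $x\in P$, the sum of $s$ copies of $x$ is a sum of $s$ points of $V$.

If $\rho\ge s|P|$, then every sum of $\rho+1$ points of $P$ repeats some point $s$ times. Replacing these copies by points of $V$ shows that $(\rho+1)P=V+\rho P$. The same holds for $Q$ when $\rho$ is large. For such a $\rho$,
$$P+\rho P+\rho Q=V+\rho P+\rho Q=Q+\rho P+\rho Q. \tag{2}$$
Suppose that $h_\pi\ge(\rho+1)|g_\pi|$ for all $\pi$. Then, for some $h^0\ge0$,
$$h=h^0+g^++\rho(g^++g^-),\qquad h-g=h^0+g^-+\rho(g^++g^-).$$
Since $Y$ turns sums of histograms into sumsets, (2) gives $Y(h-g)=Y(h)$.

*Exchange.* We finish with a Carathéodory-type exchange, as in [7]. Let $L$ be the maximum of $(\rho+1)\|g\|_\infty$ over the finitely many sets $J$. If more than $\theta$ entries of $h$ exceed $L$, let $J$ consist of $\theta+1$ of them. Subtract $g$ repeatedly for as long as all entries in $J$ exceed $L$.

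Every subtraction preserves nonnegativity, the number of agents, and the set of transcripts. The process stops because $g$ has a positive entry. It leaves the entries outside $J$ unchanged, so fewer entries now exceed $L$. Repeating this yields $h'$. ∎

### A.3 Proof of Theorem 2

In each partition, enumerate the at most $2^p(L+1)^p(N+1)^\beta$ histograms with at most $\beta$ entries above $L$. By Theorem 1 and Lemma 1, some combination of them is optimal.

For each histogram, compute $Y(h)$ by adding one agent at a time and removing duplicates. Every intermediate set has at most $(N+1)^{(a+o)\tau}$ elements. For each tuple $\boldsymbol y$ of transcripts, $R_{\min}(\boldsymbol y)$ is a shortest-path value in a graph with $\tau$ layers of states, and is computable in time polynomial in $|M|$. There are $O(N^{K\beta})$ combinations with $O(N^{K(a+o)\tau})$ tuples each, which gives the bound. ∎

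### A.4 Proof of Lemma 2

Let $W$ bound the absolute values of all coefficients of the forms. A state consists of a test, a step $t<\tau$, an observation histogram, and two integers of absolute value at most $2tWN$. The integers are the values of $f$ and $f'$ on the transcript up to and including the observations of step $t$.

The prior chooses a test uniformly and sets the step and both integers to $0$, with an arbitrary fixed histogram. For $t<\tau-1$, the transition adds the contribution of the action histogram. It then draws the next observation histogram uniformly, adds its contribution, and increments $t$. States with $t=\tau-1$ are absorbing. The sensor is uniform over the joint observations that have the stored histogram.

The reward is $-1$ if $t=\tau-1$ and the two integers, after adding the contribution of the last action histogram, form a pair in $F$. Otherwise, it is $0$.

Every combination of a test and a joint observation sequence has positive probability. So a team is safe exactly if it passes all tests. There are $O(N^{o+1})$ states, $O(N^{a-1})$ action histograms, and $O(N^{o-1})$ observation histograms. Each table entry has $O(N)$ bits and is computable in time polynomial in $N$, with degree independent of $\tau$. ∎

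### A.5 Proof of Lemma 3

The first two steps adapt Odlyzko's argument [16] from the cube to bodies. We may assume $\varepsilon<1$. Let
$$\delta=\varepsilon/3,\qquad b_1=b-\lceil\delta b\rceil,\qquad r=\lfloor(1-2\delta)(a+o-2)b\rfloor .$$
Draw bodies $z_1,\dots,z_r$ independently and uniformly. Call the first $b_1$ steps of a body its *front*.

*Step 1: The fronts are linearly independent with probability tending to one.* Fix a subspace $V$ of the front coordinates with $\dim V<r$. A front has $2b_1$ symbols. Let $n_i\in\{a,o\}$ be the alphabet size of symbol $i$, and let $V_i$ be the projection of $V$ onto the first $i$ symbols, with $V_0=\{0\}$. Call $i$ *full* if $\dim V_i-\dim V_{i-1}\ge n_i-1$.

The numbers $n_i-1$ sum to $(a+o-2)b_1$, and their sum over the full positions is less than $r$. Each of them is at most $a+o-2$. Hence at least $\delta b-1$ positions are not full.

Suppose that all $n_i$ extensions of some prefix of length $i-1$ lie in $V_i$. Their differences then span an $(n_i-1)$-dimensional subspace of the kernel of $V_i\to V_{i-1}$, so $i$ is full. At a position that is not full, every prefix thus has an extension outside $V_i$. Revealing a random front symbol by symbol shows that it lies in $V$ with probability at most $(1-1/(a+o))^{\delta b-1}$. Apply this to each front and the span of its predecessors, and take a union bound.

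*Step 2: The span contains few bodies.* Condition on linearly independent fronts. If $\sum_c\lambda_cz_c$ is a body, then its front determines $\lambda$. This leaves at most $(ao)^b$ candidates for $\lambda$.

Fix a candidate with at least $s$ nonzero entries, select $s$ of them, and consider a step $t>b_1$. Let $y$ be the number of selected bodies whose action at step $t$ is $0$ or $1$. It is binomial with parameters $s$ and $2/a$. Condition on which bodies these are and on the actions of all other bodies at step $t$.

Erdős's inequality [8] states that a sum of $y$ independent fair bits with nonzero weights takes any given value with probability at most $\binom{y}{\lfloor y/2\rfloor}2^{-y}\le(y+1)^{-1/2}$. Moreover,
$$\mathbb E\,(y+1)^{-1/2}\le\big(\mathbb E\,(y+1)^{-1}\big)^{1/2}\le\sqrt{a/(2s)} .$$
So the coordinate of $\sum_c\lambda_cz_c$ for action $0$ at step $t$ lies in $\{0,1\}$ with probability at most $\sqrt{2a/s}$. These events are independent for the at least $\delta b$ steps after the front. Choose a constant $s$ with $(2a/s)^{\delta/2}\le1/(2ao)$. Then the probability that some candidate with at least $s$ nonzero entries yields a body is at most $2^{-b}$.

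For large $b$, at least half of all $r$-tuples are therefore *good*: they are linearly independent, and every body in their span is a combination of fewer than $s$ members. A subspace of dimension at most $s$ contains at most $2^s$ vectors with $0/1$ entries, since it projects injectively onto some $s$ coordinates. The span of a good tuple thus contains at most $(2r)^s$ bodies. It is the span of at most $(2r)^{sr}$ tuples.

*Step 3: A common sum.* Keep one good tuple for each span that occurs. The sum $z_1+\dots+z_r$ takes at most $(r+1)^{(a+o)b}$ values. So at least
$$\tfrac12(ao)^{br}(2r)^{-sr}(r+1)^{-(a+o)b}\ \ge\ \beta_b^{1-2\delta}\,2^{-O(b\log b)}$$
of the kept tuples have the same sum. Rounding down to a power of two leaves $2^m\ge\beta_b^{1-\varepsilon}$ tuples $Z_q$ for large $b$. Since the tuples are distinct, $m=O(b^2)$.

The span of $Z_q$ is a rational subspace, and there are finitely many bodies. Hence some linear form $w_q$ with even integer coefficients vanishes on this span and on no body outside it. Let $q'\ne q$. The two spans are different and have the same dimension, so $w_q$ is nonzero on some member of $Z_{q'}$. The values of $w_q$ on $Z_{q'}$ sum to zero, because both tuples have the same sum. One of these values is therefore positive, and thus at least $2$. ∎

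### A.6 Proof of Lemma 4

We introduce the tests in stages. Each stage is analysed for teams that pass the earlier ones.

*Legality.* For every observation sequence starting with $0$, a broadcast test requires that there are no nonzero actions. Next, let $z^*$ be an illegal trace whose first observation is not $0$, and let $e$ be its number of nonzero actions. Add the cap with bound $0$ and form
$$f(z)=1-\operatorname{dist}(z,z^*)+e\cdot[\omega_1=0],$$
where $\operatorname{dist}$ counts differing symbols and the bracket is an indicator.

On an agent's traces with $\omega_1=0$, all actions are $0$. There $f$ is minus the number of later observations that differ from those of $z^*$, so its maximum is $0$. On the other traces, $f=1$ at $z^*$ and $f\le0$ elsewhere. The score is thus $1$ if $z^*\in X(\pi)$, and $0$ otherwise. A team passes these tests exactly if all its policies are legal.

*Queries.* A *pattern* prescribes some bits of a field. The pattern *none* prescribes presence bit $0$. A legal trace *matches* if it has a nonblank field and that field obeys its pattern. A *query* consists of a pattern for each field and an integer linear form $w$ on bodies.

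Let $x_t$ indicate action $1$ at step $t$, and let $e_i$ indicate presence bit $1$ in field $i$. For field $i$, set
$$\Delta_i=\sum_{t\text{ prescribed }0}x_t+\sum_{t\text{ prescribed }1}(e_i-x_t).$$
On a legal trace, $\Delta_i$ is $0$ if the field is blank, and counts the violated prescriptions otherwise. Let $\mu$ be the maximum of $w$ over bodies whose actions are all $0$, and let $\Lambda=1+\max|w|$ over all bodies. The form of the query is
$$f=w(\text{body})-\mu+\mu e_1+e_2+e_3-\Lambda(\Delta_1+\Delta_2+\Delta_3).$$
For a legal policy, Definition 5 gives the following values.

- **(Q1)** Idle traces have $f\le0$, and some idle trace has $f=0$.
- **(Q2)** Register and slot traces that do not match have $f\le0$.
- **(Q3)** A matching register trace has $f\le1$, and some trace with the same header has $f=1$.
- **(Q4)** A matching slot trace has $f=w(\text{body})$.

Equality is attained in (Q1) and (Q3) because all body observations are possible and do not affect the tag.

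*From descriptions to slots.* Suppose that the description registers of family $j$ spell an address for every agent, and that the number of agents with each address is already fixed. For every $c$ and $\xi$, take the query with $w(z)=z_\xi$ and these patterns: slot $(j,c)$ with flag $1$ in field 1, none in field 2, and $D_{j,c,\xi}$ with value $1$ in field 3.

An agent scores $1$ if this register has value $1$ or if one of its flagged traces in the slot has a body with $z_\xi=1$. Otherwise, it scores $0$. Cap the total by the known number of agents whose register has value $1$. Then every flagged body is coordinatewise at most the described body. Both have exactly $2b$ ones, so they are equal.

For every observation sequence with header $(j,c)$, add a broadcast test on the number of flags. It requires this number to equal the number of agents whose described body has the given body observations. Only these agents can set the flag, so all of them must. A team thus passes these tests exactly if every agent holds its described address in family $j$.

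*From one family to the next.* We establish the following statement by induction on $j=0,\dots,m$:

> Every $u\in\{0,1\}^j$ is the identity prefix of exactly $N/2^j$ agents. If $j\ge1$, these agents hold $Z_{u0\cdots0}$ in family $j$.

It is trivial for $j=0$. Assume it for $j$, and fix $u$. Take the query with $w=w_{u0\cdots0}$ whose first pattern prescribes family $j$ and flag $1$. For $j=0$, take $w=0$ and the pattern none instead. Fields 2 and 3 each prescribe one register with one value, or none.

By Lemma 3, an agent with prefix $u'\ne u$ scores $\max_{Z_{u'0\cdots0}}w\ge2$, whatever its registers contain. The total score of these agents is a known multiple of $n$. An agent with prefix $u$ has $w=0$ on its flagged bodies. It scores $1$ if one of the prescribed registers has the prescribed value, and $0$ otherwise. A cap can therefore bound the number of agents with prefix $u$ that satisfy at least one of the two register conditions.

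Let $j<m$. Take $v\in\{0,1\}$ and a description register $D$ of family $j+1$. Let $d$ be the value that $D$ has when it describes $Z_{uv0\cdots0}$. Require that at most $N/2^{j+1}$ agents with prefix $u$ have $I_{j+1}=1-v$ or $D=1-d$. Then at least $N/2^{j+1}$ of them have $I_{j+1}=v$ and $D=d$.

For a fixed $D$, the groups for $v=0$ and $v=1$ are disjoint, so together they exhaust the $N/2^j$ agents with prefix $u$. Imposing this for all $u$, $v$, and $D$ splits every class in half and makes all descriptions of family $j+1$ correct. The previous stage turns the descriptions into held addresses, which completes the induction.

*The last five families.* Use the same queries with $j=m$ and the pattern none in field 2. For every identity $q$, every $j'>m$, and every description register of family $j'$, require that no agent with identity $q$ deviates from the value describing $Z_{\phi_{j'}(q)}$. Then turn these descriptions into held addresses as before.

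A team that passes all tests is now organised. Conversely, an organised team meets every cap with equality and passes every broadcast test. No form depends on $n$, and all bounds and prescribed values are fixed integer multiples of $n$. ∎

### A.7 Proof of Lemma 5

Let $f$ be the form of the query with $w=w_{q^*}$ and these patterns: family $j$ with flag $1$ in field 1, register $I_0$ with either value in field 2, and none in field 3. Let $f'$ indicate action $1$ at step $\ell$.

Call an agent *selected* if its identity lies in $\phi_j^{-1}(q^*)$. By (Q1)–(Q4) and Lemma 3, a selected agent scores $1$ and attains this score only on traces with header $I_0$. Every other agent scores at least $2$ and attains its score only on slot traces. The sum $\gamma$ of all scores is a fixed multiple of $n$, the same for all organised teams.

Some transcript has $f(y)=\gamma$, and in every such transcript each agent attains its score. The selected agents then play their payload bit at step $\ell$, and all others play $0$. So $f'(y)$ is the number of selected agents with $I_0=1$. Take $F=\{\gamma\}\times(\mathbb Z\setminus U)$. ∎

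### A.8 Proof of Theorem 3

Take $k$ as in Section 4.3. For $u\in\{0,\dots,n\}^k$, combine the tests of Lemma 4 with one test of Lemma 5 for each identity $q$, using $j=m$, $q^*=q$, and $U=\{u_q\}$. Lemma 2 turns them into a model $M_u$. Its safe policies are exactly the organised teams in which, for every $q$, precisely $u_q$ agents with identity $q$ have payload $1$.

These sets of teams are nonempty and pairwise disjoint. A complete set meets each of them, which proves part 1. For part 2, note that agents with different identities follow different policies. Among the $n$ agents of any one identity, at least $n/p$ follow the same policy. ∎

### A.9 Proof of Theorem 4

Fix a large $\tau$ and take $k=2^m\ge\beta^{1-\varepsilon/2}$ as in Section 4.3, where we may assume $\varepsilon<1$. Identify the vertices of the graph $H_k$ from Fact 1 with $\{0,1\}^m$. Since its degree is at most $3$, greedy colouring gives a proper vertex colouring $\chi$ with values $0,\dots,3$ and a proper edge colouring with values $1,\dots,5$.

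Let $\phi_{m+e}(q)$ be the lexicographically smaller endpoint of the edge of colour $e$ at $q$, or $q$ itself if there is no such edge. The two endpoints of an edge of colour $e$ then form a full preimage under $\phi_{m+e}$. All these objects, and all forms, depend only on $a$, $o$, and $\tau$. They are constants of the reduction.

Let $\Gamma$ be an instance of $\mathrm{ColSub}(H_k)$ with vertices $0,\dots,\nu-1$, where $\nu\ge2$. Set $n=\nu^4$, and write $u_q$ for the number of agents with identity $q$ and payload $1$. To the tests of Lemma 4, add the following tests of Lemma 5.

- For every vertex $q$ of $H_k$, use family $m$ to require that $u_q=v\,\nu^{\chi(q)}$ for some vertex $v$ of $\Gamma$ with colour $q$.
- For every edge $qq'$ of $H_k$ with edge colour $e$, use family $m+e$ to require that $u_q+u_{q'}=v\,\nu^{\chi(q)}+v'\nu^{\chi(q')}$ for some edge $vv'$ of $\Gamma$ whose ends have colours $q$ and $q'$, respectively.

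In a safe team, the first condition selects one vertex of each colour. Since $\chi(q)\ne\chi(q')$ and base-$\nu$ expansions are unique, the second condition says that the vertices selected for $q$ and $q'$ are adjacent. Conversely, a solution of $\Gamma$ gives counts $u_q<n$, and an organised team with these counts passes all tests. So the model of Lemma 2 has a safe policy exactly if $\Gamma$ has a solution.

The reduction runs in time $O(\nu^{C'})$, where $C'$ depends only on $a$ and $o$. An algorithm for $\mathrm{Safe}_\tau$ with running time $O(|M|^x)$, $x\ge1$, would therefore solve $\mathrm{ColSub}(H_k)$ in time $O(\nu^{C'x})$. By Fact 1,
$$x>\frac{c_0k}{C'\log k}.$$
For large $\tau$, the right-hand side exceeds $\beta^{1-\varepsilon}$. ∎
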